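# Can Sized Definitions Have Principal Types?

Claude

*Autonomous unpublished manuscript*

## Minimum versus multiplication in a simply typed fragment of $\mathrm{CIC}\widehat{*}$

**Abstract.** The sized type theory $\mathrm{CIC}\widehat{*}$ of Chan, Li and Bowman gives each unannotated definition one size-polymorphic type, with no constraints attached. Its sizes are built from variables, successor and $\infty$. Is there a size algebra in which that one type can always be the best one?

We answer this question for the simply typed fragment over the naturals. Adding *minimum* suffices. Every typable definition then has a computable principal type, so checking one definition at a time is complete, and accepts exactly the programs that are typable after inlining. Inference takes polynomial time when types are written out and no fixpoint can be typed with a result bound independent of its inputs.

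In contrast, no combination of constants, maximum, addition and scalar multiplication gives principal types. With linear sizes $a\upsilon+b$ ($a,b\in\mathbb N$), it is undecidable whether a program can be annotated at all. Finally, with type aliases, every sound termination checker that accepts all programs typable with successor sizes solves a PSPACE-hard problem.

## 1 Introduction

A proof assistant must check that recursive functions terminate. Sized types make this check part of typing: $\mathsf{Nat}^s$ contains the naturals with at most $s$ constructors, and a function on $\mathsf{Nat}^{\upsilon+1}$ may call itself on $\mathsf{Nat}^{\upsilon}$. Their attraction is modularity, since a caller needs only the type of a helper function and not its body.

Chan, Li and Bowman (2023) bring this idea to Coq without asking the user for annotations. Their algorithm collects size constraints for a definition, picks one solution, stores the resulting type and forgets the constraints. The choice of solution matters, as the following program shows.

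```coq
Definition both (m n : nat) (k : nat -> nat -> nat) :=
  match m with O => k m m | S _ => k m n end.

Definition onSecond := fix f (n : nat) : nat :=
  both n n (fun a b => match b with O => O | S p => f p end).

Definition onFirst (m : nat) := fix f (n : nat) : nat :=
  both n m (fun a b => match a with O => O | S p => f p end).
```

The first client needs to know that `b` is small when both inputs are. The second needs to know that `a` is small even when the second input is not. Each fact can be expressed by a type of `both`, but no type expresses the two together.

Chan et al. suggest enriching the size algebra when more expressivity is needed. So which enrichment gives a definition a best type, and what does enrichment do to inference? We study these questions in the simply typed fragment over the naturals, with the following results.

- **Minimum gives principal types.** They are computable from unannotated code and carry no constraints. Inference one definition at a time is therefore complete, and loses nothing against inlining (Theorem 5.5 and Corollary 5.6). It takes polynomial time on programs without aliases or *bounded* fixpoints, which are those typable with a result bound independent of their inputs (Theorem 5.7).
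- **The familiar enrichments do not.** Constants, maximum, addition and scalar multiplication never give principal types (Proposition 4.4). With linear sizes $a\upsilon+b$, where $a,b\in\mathbb N$, typability of programs is undecidable (Theorem 6.1).
- **The cost of type aliases survives every enrichment.** Chan et al. observe that definitions can make the number of size variables explode. With aliases, we prove a PSPACE lower bound for every sound checker that accepts the programs typable with successor sizes (Theorem 6.2).

Section 2 gives an overview. We define the fragment in Section 3 and study its metatheory in Section 4. Section 5 presents inference with minimum, and Section 6 the lower bounds. Related work and perspectives follow in Sections 7 and 8. The proofs for Section 5 are in Appendix A.

## 2 Overview

We mainly compare three algebras: the original one, $\mathsf{Suc}$; its extension by minimum, $\mathsf{Min}$; and its extension to linear sizes, $\mathsf{Lin}$.

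| Property of the fragment | $\mathsf{Suc}$ | $\mathsf{Min}$ | $\mathsf{Lin}$ |
|---|---|---|---|
| Strong normalization | ✓ | ✓ | ✓ |
| Principal types | ✗ | ✓ | ✗ |
| Complete inference, one definition at a time | ✗ | ✓ | ✗ |
| Typability with aliases | PSPACE-hard | PSPACE-hard | undecidable |

### 2.1 Minimum

Writing $\sqcap$ for minimum, the following type of `both` serves both clients:
$$\mathsf{Nat}^{\alpha\sqcap\beta}\to\mathsf{Nat}^{\beta}\to(\mathsf{Nat}^{\alpha}\to\mathsf{Nat}^{\beta}\to\mathsf{Nat}^\infty)\to\mathsf{Nat}^\infty .$$
The first takes $\alpha=\beta=\upsilon+1$. The second takes $\alpha=\upsilon+1$ and $\beta=\infty$.

Minimum is suitable because its unit, $\infty$, is fixed by successor. A client can thus switch off any part of a type that it does not need. More generally, a derivation splits into independent numeric derivations, one for each size variable. The possible numeric types form a finitely generated min-plus cone, and a principal type has one variable for each generator.

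### 2.2 Multiplication

With linear sizes, a type of `both` must commit to a ratio between the sizes of its two outputs. Each copy of the definition therefore acts as an unknown positive integer, shared by all of its clients. Composing calls multiplies these unknowns, and termination checks impose equations on them.

## 3 The Fragment

### 3.1 Syntax

Let $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$, with $\infty+k=\infty$. A **size algebra** is a set of monotone operations on $\overline{\mathbb N}$ that includes successor and the constant $\infty$. Its **sizes** are the expressions built from these operations and from size variables.

A **valuation** $\theta$ maps variables to $\overline{\mathbb N}$. We write $s\sqsubseteq r$ when $\theta s\le\theta r$ for all $\theta$, and we identify sizes that always have the same value. The set of variables on which $s$ depends is $\mathrm{SV}(s)$.

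- $\mathsf{Suc}$ has no further operations. Its sizes are $\infty$ and $\upsilon+k$, ordered as in $\mathrm{CIC}\widehat{*}$.
- $\mathsf{Min}$ adds the binary minimum $\sqcap$. An empty minimum is $\infty$.
- $\mathsf{Lin}$ adds the constant $0$ and multiplication by each positive integer. Its sizes are $\infty$ and $a\upsilon+b$, with $a,b\in\mathbb N$.

Simple types, sized types and terms are given by
$$T::=\mathsf{Nat}\mid T\to T\qquad\qquad A,B,C::=\mathsf{Nat}^s\mid A\to A$$
$$e::=x\mid d\mid\lambda x{:}T.\,e\mid e\,e\mid\mathsf O\mid\mathsf S\mid\mathsf{case}\;e\;e\;e\mid\mathsf{fix}^j f{:}T:=e .$$
Here $d$ names a definition and $j$ is the index of the recursive argument. We omit $T$ and $j$ when they are clear. A **position** of a type is an occurrence of $\mathsf{Nat}$ in it.

A **program** is a list of definitions $d_i:=e_i$, where each $e_i$ is closed and mentions only earlier names. All terms are assumed simply typed, disregarding termination, and a sized type given to a term must erase to its simple type.

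### 3.2 Reduction and Subtyping

Reduction is the congruent closure of $\beta$, the unfolding of definitions, and
$$\mathsf{case}\;\mathsf O\;e_0\;e_1\rhd e_0,\qquad\mathsf{case}\;(\mathsf S\,t)\;e_0\;e_1\rhd e_1\,t,\qquad q\,\vec b\,t\rhd e[f:=q]\,\vec b\,t .$$
In the last rule, $q$ is $\mathsf{fix}^j f:=e$, and its $j$th argument $t$ is headed by a constructor.

As in $\mathrm{CIC}\widehat{*}$, function domains are invariant. Subtyping is therefore
$$\vec A\to\mathsf{Nat}^s\;\le\;\vec A\to\mathsf{Nat}^r\qquad\text{when }s\sqsubseteq r .$$

### 3.3 Typing

An environment $E$ gives one sized type to each earlier definition, and $\rho$ ranges over size substitutions. In Rule (fix), $F(s,r)$ abbreviates $\vec B\to\mathsf{Nat}^s\to\vec C\to\mathsf{Nat}^r$, where $\mathsf{Nat}^s$ is the recursive argument.

$$\Gamma\vdash x:\Gamma(x)\qquad\Gamma\vdash d:\rho E(d)\qquad\Gamma\vdash\mathsf O:\mathsf{Nat}^{s+1}\qquad\Gamma\vdash\mathsf S:\mathsf{Nat}^s\to\mathsf{Nat}^{s+1}$$

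$$\frac{\Gamma,x:A\vdash e:B}{\Gamma\vdash\lambda x.\,e:A\to B}\qquad\frac{\Gamma\vdash e:A\to B\quad\Gamma\vdash e':A}{\Gamma\vdash e\,e':B}\qquad\frac{\Gamma\vdash e:A\quad A\le B}{\Gamma\vdash e:B}\,\text{(sub)}$$

$$\frac{\Gamma\vdash e:\mathsf{Nat}^{s+1}\quad\Gamma\vdash e_0:A\quad\Gamma\vdash e_1:\mathsf{Nat}^s\to A}{\Gamma\vdash\mathsf{case}\;e\;e_0\;e_1:A}$$

$$\frac{\Gamma,f:F(\upsilon,r)\vdash e:F(\upsilon+1,\,r[\upsilon:=\upsilon+1])\qquad\upsilon\notin\mathrm{SV}(\Gamma,\vec B,\vec C)}{\Gamma\vdash(\mathsf{fix}\,f:=e):F(s,\,r[\upsilon:=s])}\,\text{(fix)}$$

These are the rules of $\mathrm{CIC}\widehat{*}$ specialized to our terms. We leave the substitution on a constant implicit, and do not count it as an occurrence of $\upsilon$ in a fixpoint body. This follows the motivating example of Chan et al., in which `div` uses `minus` at the size of its own recursion.

A program is **sizeable** over an algebra if there is an $E$ with $\vdash e_i:E(d_i)$ for all $i$. A type $P$ is **principal** for a closed term if the types of the term are exactly the instances $\rho P$.

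Subtyping is reflexive and transitive, so every derivation can be arranged to alternate between the rule determined by the term and one use of (sub). We use this whenever we read constraints off a term.

## 4 Metatheoretical Results

### 4.1 Strong Normalization

Enriching the algebra is safe. The argument is the usual one by reducibility, as in Barthe et al. (2004).

**Theorem 4.1 (Strong normalization).** *Over any size algebra, every term typable in the environment of a sizeable program is strongly normalizing.*

**Proof.** The *height* of a strongly normalizing term of type $\mathsf{Nat}$ is the greatest number of constructors heading one of its reducts, where $\mathsf S^k\,\mathsf O$ counts as $k+1$. It is finite because there are finitely many reducts.

For $n\in\overline{\mathbb N}$, let $[\![\mathsf{Nat}^n]\!]$ contain the strongly normalizing terms of height at most $n$. Let $[\![a\to b]\!]$ contain the terms that send $[\![a]\!]$ into $[\![b]\!]$. By induction on types, these sets consist of strongly normalizing terms, are closed under reduction, and contain variables applied to strongly normalizing arguments. Moreover:

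> $(*)$ A term of type $\mathsf{Nat}$ not headed by a constructor lies in $[\![\mathsf{Nat}^n]\!]$ if all its one-step reducts do.

We show that $\Gamma\vdash e:A$ and $\sigma\in[\![\theta\Gamma]\!]$ imply $\sigma e\in[\![\theta A]\!]$, by induction on the program and then on the derivation. Variables, constructors, applications and (sub) are immediate.

For a constant, abstraction or case expression, apply the term to a full list of reducible arguments. Then use $(*)$, with an inner induction on the total reduction length of the components. Each head reduct is reducible by the outer induction hypothesis. For case expressions, this uses the fact that if $t\in[\![\mathsf{Nat}^{n+1}]\!]$ reduces to $\mathsf S\,t'$, then $t'\in[\![\mathsf{Nat}^n]\!]$.

For (fix), let $q=\sigma(\mathsf{fix}\,f:=e)$ and $\theta_n=\theta[\upsilon\mapsto n]$. The interpretations of $\Gamma,\vec B,\vec C$ do not depend on $n$. The body is strongly normalizing, by the premise with a variable for $f$.

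We prove $q\in[\![\theta_nF(\upsilon,r)]\!]$ by induction on $n\in\mathbb N$, again using $(*)$ and the inner induction. If $q\,\vec b\,t\,\vec c$ reaches a head redex, then $t$ has positive height, so $n\ge1$. The head reduct is then a reduct of $(\sigma e)[f:=q]\,\vec b\,t\,\vec c$, which lies in $[\![\mathsf{Nat}^{\theta_nr}]\!]$ by the premise at $\theta_{n-1}$.

Finally, any $t\in[\![\mathsf{Nat}^{\theta s}]\!]$ has a finite height $n\le\theta s$, and $\theta_nr\le\theta(r[\upsilon:=s])$ by monotonicity. Taking $\sigma$ to be the identity gives the theorem. ∎

### 4.2 The Problem with a Single Type

In our syntax, $\mathit{both}$ is $\lambda m\,n\,k.\ \mathsf{case}\;m\;(k\,m\,m)\;(\lambda\_.\,k\,m\,n)$.

**Lemma 4.2.** *Over any algebra, the types of $\mathit{both}$ are exactly*
$$\mathsf{Nat}^x\to\mathsf{Nat}^y\to(\mathsf{Nat}^p\to\mathsf{Nat}^q\to\mathsf{Nat}^z)\to\mathsf{Nat}^{z'}$$
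*with $x\sqsubseteq p$, $x\sqsubseteq q$, $y\sqsubseteq q$ and $z\sqsubseteq z'$.*

**Proof.** The two calls to $k$ impose exactly these constraints. The target of the case expression can always be weakened to $\mathsf{Nat}^\infty$. ∎

**Proposition 4.3.** *Over $\mathsf{Suc}$, no sound algorithm that fixes the type of each definition before reading later ones accepts all sizeable programs.*

**Proof.** The client `onSecond` is typable with $x=y=p=q=\tau$, and `onFirst` with $x=p=\tau$ and $y=q=\infty$.

Any typing of `onSecond` has $\rho q\sqsubseteq\upsilon+1$, so it needs $q\ne\infty$. Any typing of `onFirst` has $\upsilon+1\sqsubseteq\rho x\sqsubseteq\rho p\sqsubseteq\upsilon+1$. If $q\neq\infty$, then $q=x+k$ for some $k$, so the size of `m` is below $\upsilon+1+k$. That size then depends on $\upsilon$, which Rule (fix) forbids. Hence every type of `both` fails one client. ∎

The next result holds even if principality is weakened to allow subtyping after instantiation.

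**Proposition 4.4.** *Extend $\mathsf{Suc}$ by any choice of constants, maximum, addition and multiplication by positive integers. Then $\lambda n\,k.\ \mathsf{case}\;n\;\mathsf O\;k$ has no principal type.*

**Proof.** Every type of this term has the form $\mathsf{Nat}^x\to(\mathsf{Nat}^y\to\cdots)\to\cdots$ with $x\sqsubseteq y+1$. Subtyping changes neither $x$ nor $y$. Both $(\upsilon,\upsilon)$ and $(\upsilon+1,\upsilon)$ are possible values of $(x,y)$, so suppose they are instances of one possible pair $(x,y)$.

Evaluating the first instance at $\upsilon=0$ shows, by monotonicity, that $x$ and $y$ vanish at the zero valuation. In these algebras a size is at least as large as each variable on which it depends. Thus $\mathrm{SV}(x)\subseteq\mathrm{SV}(y)$, since otherwise we could make $x=\infty$ and $y=0$.

The second instance gives a valuation $\theta$ with $\theta x=1$ and $\theta y=0$. Then $\theta$ vanishes on $\mathrm{SV}(y)$, hence on $\mathrm{SV}(x)$, so $\theta x=0$. This is a contradiction. ∎

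## 5 Size Inference

Throughout this section, the algebra is $\mathsf{Min}$.

### 5.1 Preliminaries

The **slice** $s_\alpha\in\overline{\mathbb N}$ of a size $s$ at a variable $\alpha$ is its value when $\alpha$ is $0$ and all other variables are $\infty$. Since successor distributes over minimum, we have $s=\min_\alpha(\alpha+s_\alpha)$. Conversely, any family with only finitely many finite members is the family of slices of a unique size. It follows that
$$s\sqsubseteq r\iff\forall\alpha.\ s_\alpha\le r_\alpha,\qquad\quad(\rho s)_\alpha=\min_\tau\big(s_\tau+(\rho\tau)_\alpha\big).\tag{1}$$

We slice types and contexts position by position. This yields **numeric** types $a$ and contexts $\gamma$, whose annotations lie in $\overline{\mathbb N}$ and which we also regard as vectors. We write $\langle A\rangle$ for the set of all $\theta A$. It consists of the pointwise minima of slices of $A$, each shifted by an element of $\overline{\mathbb N}$.

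The **numeric judgement** $\gamma\Vdash e:a$ is defined by recursion on $e$. It has the rules of Section 3.3, with elements of $\overline{\mathbb N}$ in place of sizes, except in two cases.

- A constant $d$ has every type in $\langle E(d)\rangle$.
- For $\mathsf{fix}\,f:=e$, let $\gamma^\infty$ and $F^\infty$ have $\infty$ at all positions of the context and of the non-recursive arguments. Let $\kappa$ be the least $k\in\overline{\mathbb N}$ such that
$$\gamma^\infty,f:F^\infty(0,k)\Vdash e:F^\infty(1,k+1).\tag{2}$$
If there is no such $k$, the fixpoint has no numeric type. Otherwise its rule is
$$\frac{\gamma,f:F(\infty,m)\Vdash e:F(\infty,m)}{\gamma\Vdash(\mathsf{fix}\,f:=e):F\big(n,\min(n+\kappa,\,m)\big)} .$$

The existence of $\kappa$ is the termination check. Its value bounds the result in terms of the recursive argument, while $m$ bounds it in terms of everything else.

### 5.2 Inference Algorithm

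A **system** is a finite set of inequalities $\min_i(x_i+k_i)\le\min_j(y_j+l_j)$, with unknowns in $\overline{\mathbb N}$ and constants in $\mathbb N$. Either minimum may be empty.

We build a system for a term from the inside out. It has an unknown for each position in the type of each variable, for each position in the type of each subterm before and after (sub), and for each numeric parameter of a rule. Most rules contribute constraints of the forms $x=y$, $x=y+1$ and $x\le y$. A use of $d$ at type $a$ contributes $a=\theta E(d)$, where the values $\theta\tau$ are fresh unknowns.

At a fixpoint, let $D$ be the system for the body, together with equations identifying the non-recursive argument types of $f$ with those of the body. Let $i,o$ be the recursive and result positions of $f$, and $i',o'$ those of the body. Let $Z$ contain the positions of the context and of the non-recursive arguments. Put
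$$D_{\rm test}=D\cup\{Z=\infty,\ i'=i+1,\ o'=o+1\},\qquad D_{\rm use}=D\cup\{i=i'=\infty,\ o'=o\}.$$

The algorithm fails if the least solution of $D_{\rm test}$ has $i\neq0$. Otherwise it takes $\kappa$ to be the value of $o$ in that solution. The fixpoint receives the type $F(n,z)$, with $n,z$ fresh, and the system
$$D_{\rm use}\cup\{z=\min(n+\kappa,\,o)\}.\tag{3}$$

### 5.3 Solving Constraints

Suppose a system has $N$ unknowns and its constants are at most $W$. Its **generators** are the solutions whose finite entries are at most $NW$. They can be enumerated, and their pointwise minimum is the least solution, by Lemma 5.3 below.

At the end of a definition, restrict the generators to the positions of its type, obtaining vectors $g_1,\dots,g_h$. With distinct variables $\tau_j$, the algorithm stores
$$P=(\tau_1+g_1)\sqcap\dots\sqcap(\tau_h+g_h).\tag{4}$$

There is a much smaller solution for a **difference system**, whose constraints are $x+k\le y$ with $k\in\mathbb Z$, and $c\le x$ with $c\in\overline{\mathbb N}$. Regard a constraint of the first kind as an edge from $x$ to $y$ of weight $k$. Let $\delta(x,y)$ be the supremum of the weights of walks from $x$ to $y$, including the empty walk.

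The least solution $\ell$ assigns to $y$ the supremum of $c+\delta(x,y)$, over all $x$ reaching $y$ and all bounds $c\le x$, including $0\le x$. For a set $Q$ of unknowns, let $R(x)$ contain the $q\in Q$ that are reachable from $x$ and have $\ell_q<\infty$. Define
$$P_x=\min_{q\in R(x)}\big(\tau_q+(\ell_q-\delta(x,q))\big).\tag{5}$$
The **summary** of the system on $Q$ is the difference system
$$\ell_x\le x,\qquad x+\delta(x,q)\le q\qquad(x\in Q,\ q\in R(x)).$$

The **fast algorithm** uses only difference systems. It differs from the general one in three ways.

1. It stores the type (5), where $Q$ is the set of positions of the definition's type.
2. Each use of a definition contributes a copy of its summary.
3. The last constraint of (3) becomes $z=n+\kappa$ if $\kappa<\infty$, and $z=o$ otherwise.

### 5.4 Metatheory

The results of this subsection are proved in Appendix A. The first two lemmas reduce sized typing to numeric typing.

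**Lemma 5.1 (Instances).** *$B$ is an instance of $A$ if and only if every slice of $B$ lies in $\langle A\rangle$.*

**Lemma 5.2 (Slicing).** *$\Gamma\vdash e:A$ holds if and only if $\Gamma_\alpha\Vdash e:A_\alpha$ holds for every variable $\alpha$.*

The next two justify the solvers.

**Lemma 5.3 (Generators).** *The solutions of a system are exactly the finite pointwise minima of vectors $g+k$, where $g$ is a generator and $k\in\mathbb N$.*

**Lemma 5.4 (Difference systems).** *The offsets in (5) are natural numbers. For $a\in\overline{\mathbb N}^Q$, the following are equivalent:*

1. *$a$ extends to a solution of the system;*
2. *$a$ satisfies the summary;*
3. *$a=\theta P$ for some valuation $\theta$.*

The constraint sets of full $\mathrm{CIC}\widehat{*}$ are difference systems. By (1) and Lemmas 5.1 and 5.4, formula (5) gives each of them a solution over $\mathsf{Min}$ of which every other solution is an instance. This much does not depend on our fragment.

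**Theorem 5.5 (Principal types).** *For any environment $E$ and closed term $e$, the general algorithm terminates. It fails if $e$ has no type, and otherwise returns a principal type of $e$.*

**Corollary 5.6 (Completeness and inlining).** *For any program, the following are equivalent over $\mathsf{Min}$:*

1. *the program is sizeable;*
2. *the general algorithm succeeds on each definition in turn;*
3. *each body is typable after all constants in it have been recursively inlined.*

A fixpoint in a program is **bounded** if, for some typing of the earlier definitions, it has a type $F^\infty(\infty,r)$ with $r\ne\infty$ in the context annotated entirely with $\infty$. By the proof of Theorem 4.1, the heights of its results are then bounded by a constant. In particular, addition, subtraction and division are not bounded.

**Theorem 5.7 (Polynomial time).** *With offsets written in binary, the fast algorithm runs in polynomial time and accepts only sizeable programs. On a program without bounded fixpoints, it accepts if and only if the program is sizeable. It then returns principal types, each with at most as many size variables as positions.*

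## 6 Limits of Size Inference

### 6.1 Linear Sizes

**Theorem 6.1 (Undecidability).** *It is undecidable whether a program is sizeable over $\mathsf{Lin}$.*

**Proof.** Solvability of polynomial equations in positive integers is undecidable (Matiyasevich, 1970). It remains so for finite systems of equations of the forms
$$X_k=X_iX_j\qquad\text{and}\qquad X_k=X_i+1 .$$
Indeed, $X=1$ is expressed by $X=XX$. As Robinson (1949) observed, $x+y=z$ is expressed by $(xz+1)(yz+1)=z^2(xy+1)+1$. Fix such a system.

*From equations to words.* Take a letter $i$ for each unknown $X_i$, and one further letter $\mathsf s$. Associate pairs of words with the equations:

- for $X_k=X_iX_j$, the pair $(k,\ ij)$;
- for $X_k=X_i+1$, the pairs $(ik,\ ki)$ and $(i\,\mathsf s\,k,\ k\,\mathsf s\,i\,\mathsf s)$.

Given increasing affine maps $\varphi_i$ of $\mathbb R$, put $\varphi_{\mathsf s}(t)=t+1$. A barred letter acts by the inverse map, and $\varphi_w$ applies the letters of $w$ from left to right. We extend all these maps to fix $\infty$.

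If $\varphi_i$ has slope $X_i$ for each $i$, then
$$\varphi_{i\mathsf sk}=\varphi_{ik}+X_k,\qquad\varphi_{k\mathsf si\mathsf s}=\varphi_{ki}+X_i+1 .$$
So if the two words of every pair act equally, the slopes solve the system. Conversely, given a solution, the maps $\varphi_i(t)=X_i(t-1)+1$ compose by multiplying slopes, and the two words of every pair act equally.

*From words to a program.* The program begins with a definition $d_i:=\mathit{both}$ for each unknown. Define terms of type $\mathsf{Nat}\to\mathsf{Nat}$, with a free variable $f$, by
$$\begin{aligned}
K_\varepsilon&=\lambda n.\ \mathsf{case}\;n\;\mathsf O\;f,\\
K_{\mathsf sw}&=\lambda n.\ K_w\,(\mathsf S\,n),&K_{\bar{\mathsf s}w}&=\lambda n.\ \mathsf{case}\;n\;\mathsf O\;K_w,\\
K_{iw}&=\lambda n.\ d_i\;n\;\mathsf O\;(\lambda a\,b.\ K_w\,b),\quad&K_{\bar\imath w}&=\lambda n.\ d_i\;\mathsf O\;n\;(\lambda a\,b.\ K_w\,a).
\end{aligned}$$
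Let $\bar w$ be $w$ reversed, with all its letters barred. The remaining definitions are:

- **(a)** $\mathsf{fix}\,f:=\lambda n.\ d_i\;\mathsf O\;\mathsf O\;(\lambda a\,b.\ K_\varepsilon\,b)$, for each $i$;
- **(b)** $\mathsf{fix}\,f:=\lambda n.\ d_i\;n\;\mathsf O\;(\lambda a\,b.\ K_\varepsilon\,a)$, for each $i$;
- **(c)** $\mathsf{fix}\,f:=K_{u\bar w}$ and $\mathsf{fix}\,f:=K_{w\bar u}$, for each pair $(u,w)$.

*A solution gives a typing.* In the notation of Lemma 4.2, give $d_i$ the sizes
$$x=p=\tau+1,\qquad y=q=X_i\tau+1,\qquad z=z'=\infty .$$
Give each $f$ the type $\mathsf{Nat}^\upsilon\to\mathsf{Nat}^\infty$. Then (a) is typable using $\tau:=0$, and (b) using $\tau:=\upsilon$.

In $K_{u\bar w}$, give each continuation the domain size obtained by applying the preceding letters to $\upsilon+1$, with $\varphi_i(t)=X_i(t-1)+1$. Since $\varphi_u=\varphi_w$, each such size is the image of $\upsilon+1$ under a prefix of $u$ or of $w$. It thus has the form $s+1$ for a size $s$, and the last one is $\upsilon+1$, as $K_\varepsilon$ requires.

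A letter $i$ goes from $s+1$ to $X_is+1$, and $\bar\imath$ goes back. Both are typable using $\tau:=s$. The letters $\mathsf s$ and $\bar{\mathsf s}$ are typable directly. The term $K_{w\bar u}$ is symmetric.

*A typing gives a solution.* Let $x,y,p,q$ be the sizes in $E(d_i)$. Inside a fixpoint with size variable $\upsilon$, the domain size of $K_\varepsilon$ is below $\upsilon+1$. So (a) forces $q\ne\infty$.

Definition (b) forces $\upsilon+1\sqsubseteq\rho x\sqsubseteq\rho p\sqsubseteq\upsilon+1$. Hence $x=\tau+b$ for some variable $\tau$ and $b\in\mathbb N$. From $x\sqsubseteq q\neq\infty$ we get $q=X_i\tau+b'$, with $X_i$ a positive integer. Put $\varphi_i(t)=X_i(t-b)+b'$, so that $\theta q=\varphi_i(\theta x)$ for every $\theta$.

Consider a letter $c$ in a definition (c). Let $t$ and $t'$ be the domain sizes of the continuations before and after it. The typing rules and Lemma 4.2 give the following constraints.

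| $c$ | Constraints |
|---|---|
| $\mathsf s$ | $t+1\sqsubseteq t'$ |
| $\bar{\mathsf s}$ | $t\sqsubseteq t'+1$ |
| $i$ | $t\sqsubseteq\rho x$ and $\rho q\sqsubseteq t'$ |
| $\bar\imath$ | $t\sqsubseteq\rho y\sqsubseteq\rho q$ and $\rho x\sqsubseteq\rho p\sqsubseteq t'$ |

In every case, $\varphi_c(\theta t)\le\theta t'$ for all $\theta$. The first domain size is $\upsilon+1$, the last is below $\upsilon+1$, and all the maps are increasing. Therefore $\varphi_{u\bar w}(n)\le n$, that is, $\varphi_u(n)\le\varphi_w(n)$, for all positive integers $n$.

The other definition for the pair gives the reverse inequality. So the affine maps $\varphi_u$ and $\varphi_w$ are equal, and the $X_i$ solve the system. ∎

The proof also works if the type $\mathsf{Nat}^\upsilon\to\mathsf{Nat}^\infty$ of every fixpoint is supplied by the user. What cannot be inferred is a suitable type for each copy of one non-recursive function.

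### 6.2 Type Aliases

A **program with aliases** may also name simple types and use these names in later types. As in $\mathrm{CIC}\widehat{*}$, different uses of an alias may have different sizes. We therefore call such a program sizeable when its expansion is. Its ordinary type checking still takes polynomial time, by sharing equal types.

**Theorem 6.2 (The cost of aliases).**

1. *Let $\mathcal C$ be any set of programs with aliases that includes all those sizeable over $\mathsf{Suc}$, and whose members have only strongly normalizing definitions. Then $\mathcal C$ is PSPACE-hard. In particular, sizeability with aliases is PSPACE-hard over every size algebra.*
2. *On programs with aliases and without bounded fixpoints, sizeability over $\mathsf{Min}$ is PSPACE-complete.*

**Proof.** (1) Fix a deterministic polynomial-space machine and an input. A *gate* applies some map $\{0,1\}^3\to\{0,1\}^3$ to three adjacent bits. Using scratch bits, one step of the machine is a composite $\pi:\{0,1\}^n\to\{0,1\}^n$ of polynomially many gates, where $n\ge3$ is polynomial in the input. Let halted configurations persist, and let the first bit record acceptance. If $c_0$ is the initial string, the machine accepts exactly when $\pi^{2^n}(c_0)$ begins with $1$.

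Declare the aliases $V_0=\mathsf{Nat}\to\mathsf{Nat}$ and $V_{j+1}=(V_j\to V_j\to\mathsf{Nat})\to\mathsf{Nat}$. Abbreviate pairs and projections by
$$(a,b)=\lambda k.\,k\,a\,b,\qquad p.0=\lambda z.\,p\,(\lambda a\,b.\,a\,z),\qquad p.1=\lambda z.\,p\,(\lambda a\,b.\,b\,z),$$
and write $p.c$ for iterated projection along a string $c$. A *table* of depth $j$ is a full binary tree of pairs whose leaves are abstractions of type $V_0$. We regard it as a function on $\{0,1\}^j$. Its projections reduce to its subtables.

For a family of sizes $\vec s$ indexed by $\{0,1\}^j$, let $V_j[\vec s\,]$ have $\mathsf{Nat}^{s_c}\to\mathsf{Nat}^\infty$ at leaf $c$, and $\infty$ at all other positions. Pairing concatenates these families, and projection selects one half.

Say that a definition $g$ *implements* $\psi:\{0,1\}^j\to\{0,1\}^j$ if two conditions hold. First, $g\,t$ reduces to $t\circ\psi$ for every table $t$. Second, $g$ has the type $V_j[\vec\tau\,]\to V_j[\vec\tau\circ\psi]$ over $\mathsf{Suc}$, where the variables $\vec\tau$ are distinct. We have three constructions.

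- A gate $\chi$ on the first three bits is implemented by $\lambda p.\,t$, where $t$ is the tree of pairs of depth three with $p.\chi(c)$ at leaf $c$.
- If $g$ implements $\psi$, then $\lambda p.\,(g\,(p.0),\,g\,(p.1))$ implements $\mathrm{id}\times\psi$.
- If $g$ and $h$ implement $\psi$ and $\psi'$, then $\lambda p.\,g\,(h\,p)$ implements $\psi'\circ\psi$.

Thus polynomially many definitions implement $\pi$, and $n$ further squarings give a definition $g$ implementing $\pi^{2^n}$.

Also define $r_0:=\lambda a.\,a$ and $r_{j+1}:=\lambda a.\,(r_j\,a,\,r_j\,a)$. Then $r_j$ builds constant tables and has type $V_0[\tau]\to V_j[\tau,\dots,\tau]$. End the program with a definition whose body is $q\,\mathsf O$, where
$$q\;=\;\mathsf{fix}\,f:=\Big(g\,\big(r_{n-1}(\lambda z.\,f\,z),\ r_{n-1}(\lambda z.\,z)\big)\Big).c_0 .$$

Suppose the machine accepts. Give $\lambda z.\,f\,z$ the type $V_0[\upsilon]$ and $\lambda z.\,z$ the type $V_0[\upsilon+1]$. The body of $q$ then has type $V_0[\upsilon+1]$, so the program is sizeable over $\mathsf{Suc}$.

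Suppose the machine rejects. The body reduces to $\lambda z.\,f\,z$, so $q\,\mathsf O$ reduces to itself in one or more steps. This proves that $\mathcal C$ is PSPACE-hard. The claim about every algebra follows from Theorem 4.1, since each algebra contains $\mathsf{Suc}$.

(2) The fixpoint $q$ either computes the identity on numerals or is untypable, so it is never bounded. This gives hardness.

For membership, we compute the verdict of the fast algorithm on the expansion, which suffices by Theorem 5.7. There are at most exponentially many unknowns, each named by a subterm and a path in a type. There are only polynomially many rounds of solving, one for each fixpoint and definition. Each round multiplies the largest finite constant by at most the number of unknowns, so all constants have polynomially many bits.

The greatest weight of a walk with at most $2^j$ edges can be computed by recursion on $j$, trying every midpoint, as in Savitch (1970). This detects positive cycles and yields $\ell$ and the required values of $\delta$. We recompute the results of earlier rounds whenever they are needed. The whole recursion has polynomial depth and frames of polynomial size. ∎

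## 7 Related Work

### 7.1 Sized Types and Their Inference

Hughes et al. (1996) introduce sized types with addition and constant multiplication, and Barthe et al. (2004) develop a simply typed calculus with successor sizes. Barthe et al. (2005, 2006) give inference algorithms that describe the typings of a term by a type *together with constraints*. Chan et al. (2023) build on these, but discard the constraints after each global definition. They derive completeness for programs from a conjectured completeness for terms. Proposition 4.3 shows that, in our fragment, this design cannot be complete over $\mathsf{Suc}$, and Corollary 5.6 shows that it can be over $\mathsf{Min}$.

The closest positive result is by Blanqui (2018). He shows that satisfiable constraint sets over the successor algebra have smallest solutions, computable in polynomial time, and obtains smallest types up to instantiation and subtyping. There, the sized types of function symbols are given. Theorem 5.5 infers these types, including the annotations of their arguments.

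Neither of our enrichments is new as a language of sizes. Czajka (2020) uses minimum and maximum for checking terms decorated with sized types. Sacchini (2014) studies linear sizes and gives an inference algorithm. Theorem 6.1 concerns their combination with inferred, constraint-free types for definitions.

### 7.2 Constraint Solving and Lower Bounds

Replacing subtyping constraints by lattice operations to obtain principal types is the idea behind MLsub (Dolan and Mycroft, 2017). Here the operations must also interact with successor and with the size substitution in Rule (fix). Projecting constraints onto the positions of a type is familiar from polymorphic binding-time analysis (Dussart et al., 1995). Lemmas 5.3 and 5.4 adapt standard facts of max-plus algebra to non-negative offsets: finite generation (Butkovič and Hegedüs, 1984) and generation by path weights (Butkovič, 2010).

Shkaravska et al. (2009) use Hilbert's tenth problem to show that checking polynomial sizes is undecidable. Mitterwallner et al. (2023) use it for the existence of linear interpretations of rewrite systems, where composition also multiplies unknown coefficients. Repeated squaring through polymorphic definitions comes from the lower bounds for ML typing (Kanellakis and Mitchell, 1989; Mairson, 1990). In Theorem 6.2 all ordinary types are given, and the rejected programs actually diverge.

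## 8 Perspectives

In the fragment studied here, one can have unannotated code, one constraint-free type for each definition, and complete inference together. The operation that achieves this is minimum. Passing to linear sizes instead makes inference undecidable. With unrestricted type aliases, no algebra allows complete inference in polynomial time unless P = PSPACE.

We have not proved principality for dependent types or cofixpoints, and we have not measured an implementation. Cofixpoints need a further idea: their size variable may occur in invariant argument types, where the least offset need not be the most general. We also leave open the exact cost of complete inference with bounded fixpoints, and decidability with addition.

## Appendix A: Proofs for Size Inference

**Proof of Lemma 5.1.** By (1), the slice $(\rho A)_\alpha$ is $\theta A$ for the valuation $\theta\tau=(\rho\tau)_\alpha$.

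Conversely, choose valuations $\theta^\alpha$ with $B_\alpha=\theta^\alpha A$, taking $\theta^\alpha$ to be constantly $\infty$ when $\alpha\notin\mathrm{SV}(B)$. Define $\rho\tau$ by its slices, $(\rho\tau)_\alpha=\theta^\alpha\tau$. Then $\rho A$ and $B$ have the same slices. ∎

**Proof of Lemma 5.2.** ($\Rightarrow$) We use induction on the derivation. By (1) and Lemma 5.1, every rule other than (fix) slices to the corresponding numeric rule.

For (fix), the slice of the premise at $\upsilon$ is (2) with $k=r_\upsilon$. So $\kappa$ exists and $\kappa\le r_\upsilon$.

For $\alpha\ne\upsilon$, the slice of the premise at $\alpha$ is the numeric premise with $m=r_\alpha$. Apply the numeric rule with $n=s_\alpha$, followed by (sub), using
$$\min(s_\alpha+\kappa,\,r_\alpha)\le\min(s_\alpha+r_\upsilon,\,r_\alpha)=(r[\upsilon:=s])_\alpha .$$

For $\alpha=\upsilon$, the slices of $\Gamma,\vec B,\vec C$ are entirely $\infty$. Slicing the premise at a variable that occurs nowhere gives the numeric premise with $m=\infty$. We conclude using $s_\upsilon+\kappa\le s_\upsilon+r_\upsilon=(r[\upsilon:=s])_\upsilon$.

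($\Leftarrow$) We use induction on $e$. Replacing every annotation in a numeric derivation by $\infty$ gives another derivation. This holds for fixpoints too, because $\kappa$ is a constant of the rule and (2) is not one of its premises. We can therefore choose derivations $\mathcal D_\alpha$ of the slices that are entirely $\infty$ for $\alpha\notin\mathrm{SV}(\Gamma,A)$.

Arrange for each $\mathcal D_\alpha$ to end with the rule determined by $e$, followed by one (sub). As $\alpha$ varies, the annotations in these two steps are the slices of sizes, since only finitely many are finite. If $e$ is not a fixpoint, the induction hypothesis gives the sized premises, with Lemma 5.1 handling constants. The sized rule and (sub) then apply.

If $e$ is a fixpoint, let $n_\alpha,m_\alpha$ be the parameters of its rule in $\mathcal D_\alpha$. Choose $\upsilon\notin\mathrm{SV}(\Gamma,A)$, so that also $\upsilon\notin\mathrm{SV}(\vec B,\vec C)$. Define $s$ and $r$ by
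$$s_\alpha=n_\alpha,\qquad r_\upsilon=\kappa,\qquad r_\alpha=m_\alpha\quad(\alpha\ne\upsilon).$$

The slice at $\upsilon$ of the premise of (fix) holds by the definition of $\kappa$. Its other slices are the premises in the $\mathcal D_\alpha$. So the premise holds by induction.

For $\alpha\neq\upsilon$, the slice of $r[\upsilon:=s]$ is $\min(n_\alpha+\kappa,m_\alpha)$, and at $\upsilon$ it is $\infty$. Thus the conclusion of (fix) has the required slices, and (sub) finishes the derivation. ∎

**Proof of Lemma 5.3.** Each side of an inequality commutes with pointwise minima and with uniform shifts. So the solutions are closed under both operations.

For the converse, the all-$\infty$ vector is a generator. For any other solution $x$, we use induction on its *spread*, the difference between its largest and smallest finite entries.

Suppose consecutive finite values of $x$ differ by at most $W$. Subtracting the least entry then gives a generator, and we are done.

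Otherwise there are consecutive finite values $t<t'$ with $t'>t+W$. Call an unknown *low* if its value is at most $t$. Let $x'$ be $x$ with all entries that are not low replaced by $\infty$. Let $x''$ be $x$ with $1$ added to all low entries. The sides of the inequalities are of two kinds.

- A side containing a low unknown has value at most $t+W<t'$. It keeps this value under $x'$, and increases by exactly $1$ under $x''$, remaining at most $t'$.
- Any other side has value at least $t'$. It becomes $\infty$ under $x'$ and is unchanged under $x''$.

An inequality satisfied by $x$ cannot have a side of the second kind on the left and one of the first kind on the right. In the three remaining cases it is satisfied by $x'$ and $x''$. Both have smaller spread than $x$, and $x=\min(x',x'')$. ∎

**Proof of Lemma 5.4.** Let $q\in R(x)$. Every walk from $x$ to $q$ of weight $k$ satisfies $\ell_x+k\le\ell_q<\infty$. Hence $\ell_x$ and $\delta(x,q)$ are finite, $\ell_q-\delta(x,q)\ge\ell_x\ge0$, and $\delta(q,q)=0$.

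$(1\Rightarrow2)$ Use the minimality of $\ell$, and sum the constraints along walks.

$(2\Rightarrow3)$ Put $\theta\tau_q=a_q-\ell_q$ whenever $\ell_q<\infty$. Each term of $\theta P_x$ is then $a_q-\delta(x,q)\ge a_x$. If $\ell_x<\infty$, the term for $q=x$ gives equality. Otherwise $R(x)$ is empty and $\theta P_x=\infty=a_x$.

$(3\Rightarrow1)$ Use (5) for all unknowns, including those outside $Q$. Each term of $\theta P_x$ is at least $\ell_x$, so the lower bounds hold. For an edge from $x$ to $y$ of weight $k$, we have $R(y)\subseteq R(x)$, and $\delta(x,q)\ge k+\delta(y,q)$ for $q\in R(y)$. Hence $\theta P_x+k\le\theta P_y$. ∎

**Proof of Theorem 5.5.** We show by induction on terms that the algorithm fails only on terms with no numeric typing, and that otherwise the solutions of its system project onto exactly the pairs $(\gamma,a)$ with $\gamma\Vdash e:a$.

The constraints transcribe the numeric rules, so only the computation of $\kappa$ needs an argument. By induction, the judgements (2) correspond to the solutions of $D_{\rm test}$ with $i=0$ and $o=k$. By Lemma 5.3, there is a least solution. If any solution has $i=0$, then the least one does, and it also has the least value of $o$. So the algorithm fails exactly when $\kappa$ does not exist, and otherwise computes it.

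If the algorithm fails, the term has no sized type by Lemma 5.2. If it succeeds, Lemma 5.3 shows that the type (4) satisfies $\langle P\rangle=\{a:{}\Vdash e:a\}$. Lemmas 5.2 and 5.1 then give
$$\vdash e:A\iff\forall\alpha.\ A_\alpha\in\langle P\rangle\iff A\text{ is an instance of }P .\qquad∎$$

**Proof of Corollary 5.6.** Theorem 5.5 gives $(2\Rightarrow1)$.

For $(1\Rightarrow2)$, let $E$ witness sizeability. Suppose that each earlier $E(d_j)$ is an instance of the computed type $P_j$. Instances compose, so the derivation of $e_i:E(d_i)$ remains valid in the computed environment. The algorithm therefore succeeds on $e_i$, and $E(d_i)$ is an instance of $P_i$.

For $(2\Leftrightarrow3)$, unused variables in a context do not affect $\Vdash$, by induction on terms. By Lemma 5.2, they do not affect $\vdash$ either. Suppose that the types of each earlier inlined body are the instances of $P_j$. That body and $d_j$ then have the same types in every context. Hence $e_i$ has the same types as its inlining, and the induction continues by Theorem 5.5. ∎

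**Proof of Theorem 5.7.** *Soundness.* By Lemma 5.4, the summary of a definition with stored type $P$ describes exactly $\langle P\rangle$. We show by induction that every solution of the fast system gives a valid numeric judgement.

At a fixpoint, the computed value $\kappa'$ satisfies (2), so the true $\kappa$ exists and is at most $\kappa'$. Both $n+\kappa'$ and $o$ are at least $\min(n+\kappa,o)$, so (sub) justifies either choice. Lemmas 5.4 and 5.2 now show that every stored type is valid.

*Completeness.* Suppose no fixpoint is bounded. We show by induction that the fast system describes all numeric judgements. The only step to check is the simplification of (3), which is exact when $\kappa=\infty$.

Let $\kappa<\infty$. Then no walk in $D_{\rm test}$ leads from $Z$ to $o$. Disregarding weights, every edge of $D_{\rm use}$ is an edge of $D_{\rm test}$, so there is no such walk in $D_{\rm use}$ either. Adding $Z=\infty$ to $D_{\rm use}$ therefore leaves the least value of $o$ unchanged.

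If that value were a finite $m$, the fixpoint would have the numeric type $F^\infty(\infty,m)$ in $\gamma^\infty$. It would also have the all-$\infty$ numeric type. By Lemma 5.2 it would then have the type $F^\infty(\infty,\tau+m)$, and so be bounded. Hence $o=\infty$ in every solution of $D_{\rm use}$, and $z=n+\kappa$ is exact.

Principality and completeness now follow as in Theorem 5.5 and Corollary 5.6, using Lemma 5.4 in place of Lemma 5.3. Formula (5) has at most one variable for each position.

*Running time.* The total number $N$ of unknowns is polynomial in the length of the program. A type with $w$ positions has a summary with at most $w+w^2$ constraints. We solve one difference system for each fixpoint and each definition, using the Bellman–Ford algorithm.

Finite values of $\ell$ and $\delta$ are attained on simple paths. Each round therefore multiplies the largest absolute value of a finite constant by at most $N$. All constants have polynomially many bits, and the algorithm runs in polynomial time. ∎
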